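# SPARSE PRECISION MATRICES THAT HAVE SPARSE INVERSES BUT ONLY DENSE APPROXIMATE FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-splitting samplers for $N(0,A^{-1})$ converge at the rate of the associated linear solver, provided that noise with a prescribed covariance can be drawn. We show that this proviso hides a real gap between solving and sampling, even when $A$ is completely known. For infinitely many $n$ we construct an $n\times n$ symmetric positive definite matrix $A$, with condition number polynomial in $n$, such that $A$ and $A^{-1}$ both have a bounded number of nonzeros in each row. Nevertheless, every matrix $F$ for which $FF^T$ is spectrally within a factor $n$ of $A$, or of $A^{-1}$, has $\Omega(n^2)$ nonzeros. Every sampler, linear or not, whose covariance is that accurate must pass one of its independent random inputs to $\Omega(n)$ coordinates. For each fixed accuracy we also give matrices on a two-dimensional periodic lattice, with eight unknowns per site and condition number $\kappa$, for which solving takes two rounds of nearest-neighbor communication and sampling takes $\Omega(\kappa^{1/4})$ rounds. A Chebyshev sampler attains this order. The bounds concern sparsity, depth and communication distance, and not the total amount of arithmetic.

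**Key words.** Gaussian sampling, linear solver, matrix splitting, approximate factorization, Chebyshev polynomial acceleration, sum of squares, expander graph

## 1. Introduction.

A splitting $A=M-N$ of a symmetric positive definite (SPD) matrix defines the solver

$$Mx^{l+1}=Nx^l+b \tag{1.1}$$

for $Ax=b$, and the sampler

$$My^{l+1}=Ny^l+b_l,\qquad \operatorname{Cov}(b_l)=M^T+N, \tag{1.2}$$

for $N(0,A^{-1})$. Fox and Parker [13, 14] showed that the two iterations share their error polynomial, with or without Chebyshev acceleration. They proposed that sampling should inherit the later advances of computational linear algebra in the same way.

They also identified the step at which a sampler asks for more than a solver. The solver only applies $M^{-1}$, whereas the sampler must also draw its noise, and this calls for a factor of a combination of $M$ and $N$ [13, §4.4]. The same requirement restricts preconditioned Krylov samplers to preconditioners in factored form [6, 23]. For diagonally dominant matrices there is no difficulty, since these have sparse approximate Cholesky factors [16] and fast parallel samplers [3]. One may therefore hope that, with enough knowledge of the matrix, any solver built from a few sparse products can be turned into a sampler built from a few sparse products.

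We show that it cannot. In our examples both $A$ and $A^{-1}$ are sparse, so that (1.1) with $M=A$ ends after one sparse product. The sampler may depend on $A$ in any way, may use unlimited precomputation, and need not be linear.

The first example lives on a two-dimensional periodic lattice, with eight unknowns per site. Given any fixed accuracy in the covariance, we construct matrices for which a sampler must carry information over a distance of order $\kappa^{1/4}$, where $\kappa$ is the condition number. The exponent is sharp, and there is no such example on a path.

The second example is the main result. It removes all geometric restrictions on the sampler. The matrix has a bounded number of nonzeros per row, as does its inverse, and its condition number is polynomial in its order $n$. Yet every factor of $A$ or of $A^{-1}$ that is spectrally accurate to within a factor $n$ has $\Omega(n^2)$ nonzeros. Up to a constant, nothing is sparser than a dense Cholesky factor.

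Several kinds of lower bound are already known. Exact Cholesky factors of sparse matrices can have quadratic fill [18], but this does not restrict approximate factors, as [16] shows. Bounds on the number of matrix-vector products needed for sampling [4, 24] rely on hiding $A$ from the algorithm. Bounds on local sampling [12] rely on correlations between distant sites, which our examples do not have. Closer in spirit are the finitely dependent processes that are not block factors [1], and the theorem that shallow circuits cannot sample good codes [19]. We know of no earlier superlinear bound on the size of approximate factors of a sparse matrix with a sparse inverse.

The construction draws on two existing ideas. The first is that a positive semidefinite matrix of quadratic forms need not be a sum of squares [5]. The form we use is the heavy-hole part of Luttinger's spin-$3/2$ Hamiltonian [21]. The second is the square complex, made from left and right multiplication in a group, that underlies good locally testable and quantum codes [8, 9, 22]. We prove a real-valued and numerically stable version of its small-set expansion property.

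Section 2 defines samplers and builds a matrix $A$ from any normal matrix $W$. Section 3 takes $W$ to be a difference operator, and section 4 takes it from the square complex. The longest proof is in the Appendix. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. Unmarked norms are Euclidean or spectral.

## 2. Samplers, factors, and matrices with sparse inverses.

A *sampler* is a random vector $y\in\mathbb R^n$ with finite variances, built from finitely many independent *seeds* $\omega_1,\omega_2,\dots$. The seeds have arbitrary distributions, and each coordinate $y_i$ is a measurable function of a prescribed subset of them. The *reach* of a seed is the set of coordinates whose subset contains it. For the linear sampler $y=Fz$ with $z\sim N(0,I)$, the reaches are the supports of the columns of $F$.

A symmetric matrix $X$ has *distortion at most $\Lambda$* relative to an SPD matrix $B$ if

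$$B\preceq tX\preceq\Lambda B\quad\text{for some }t>0 .$$

In proofs we rescale so that $t=1$. The distortion of a sampler is that of $\operatorname{Cov}(y)$ relative to $A^{-1}$.

The first lemma reduces nonlinear samplers to factors. Decompositions of this kind are used in [15] to test latent causal structure.

**Lemma 2.1.** *Let $d_j=E[y\mid\omega_1,\dots,\omega_j]-E[y\mid\omega_1,\dots,\omega_{j-1}]$. Then $d_j$ is supported in the reach of $\omega_j$, and $\operatorname{Cov}(y)=\sum_jE[d_jd_j^T]$. Hence $\operatorname{Cov}(y)=FF^T$, where each column of $F$ is supported in the reach of one seed.*

*Proof.* If $y_i$ does not use $\omega_j$, then its two conditional expectations agree, by independence. The $d_j$ are martingale differences with sum $y-Ey$, which gives the covariance. Factor each term separately. $\square$

Let $W$ be a real normal $p\times p$ matrix, and let $\mu,R>0$. Put

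$$Z=RW,\qquad \nu=\mu^2I+Z^TZ,\qquad \gamma=\sqrt{1+\mu^2}.$$

These matrices act blockwise on vectors made of several blocks of length $p$. Define

$$L=\frac12\begin{pmatrix}-\sqrt3\,Z&2\mu I&Z^T&0\\0&Z&-2\mu I&-\sqrt3\,Z^T\end{pmatrix},\qquad H=\nu-L^TL,\qquad S=\frac{I+H}{\gamma}. \tag{2.1}$$

The precision matrix, of order $n=8p$, is

$$A=\frac1\gamma\begin{pmatrix}I+L^TL&Z^T\\Z&I+H\end{pmatrix}. \tag{2.2}$$

**Lemma 2.2.** *The matrix $A$ is SPD, and*

$$A^{-1}=\frac1\gamma\begin{pmatrix}I+H&-Z^T\\-Z&I+L^TL\end{pmatrix}. \tag{2.3}$$

*In particular, $S$ is a principal submatrix of both $A$ and $A^{-1}$. Moreover,*

$$LSL^T=\frac{\nu}{\gamma},\qquad \|S\|=\frac{1+\|\nu\|}{\gamma}\le\sqrt{\kappa(A)}\le\frac{2+\|\nu\|}{\gamma}. \tag{2.4}$$

*If $Wu=0$, then $S(u,0,0,0)=\gamma\,(u,0,0,0)$.*

*Proof.* Since $Z$ and $Z^T$ commute, multiplication gives $LL^T=\nu$. Hence $LH=0$, and $H$ is $\nu$ times the orthogonal projection onto $\ker L$. It follows that

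$$(I+L^TL)(I+H)-Z^TZ=I+\nu-Z^TZ=\gamma^2I,$$

which gives (2.3). Then $A+A^{-1}=(2I+\nu)/\gamma$. So every eigenvalue $x$ of $A$ satisfies $0<x+1/x\le(2+\|\nu\|)/\gamma$. This proves positivity and the upper bound on $\kappa(A)$.

The matrix $L$ has four block columns and two block rows, so it has a nontrivial kernel on each eigenspace of $\nu$. Thus $\|H\|=\|\nu\|$. Both $\|A\|$ and $\|A^{-1}\|$ are at least $\|S\|$, which gives the lower bound. The remaining statements follow from $LH=0$ and $L(u,0,0,0)=0$. $\square$

Both $A$ and $A^{-1}$ are quadratic in $W$ and $W^T$, so both are sparse when $W$ is. A factor or a sampler for either one restricts to a factor or a sampler for $S$, with no greater distortion. We therefore work with $S$.

## 3. Methods on a lattice.

### 3.1. The lattice solver.

Consider the $m\times m$ periodic lattice, with $m$ a multiple of $4$ and distance measured in the maximum norm. Let $J_1,J_2$ be the unit shifts, $(J_ix)_v=x_{v+e_i}$, and take

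$$W=\tfrac12\,(J_1+J_1^{-1}+J_2-J_2^{-1}). \tag{3.1}$$

This matrix is real and normal. With $\theta^0=(-\pi/2,0)$, it multiplies the plane wave $e^{iv\cdot(\theta^0+\theta)}$ by

$$w(\theta)=\sin\theta_1+i\sin\theta_2 .$$

Here $\theta$ ranges over the grid $\Theta=(2\pi/m)\mathbb Z^2$ modulo $2\pi$.

The matrix (2.2) has eight unknowns per site. Both it and its inverse have *range* two, meaning that they couple only sites at distance at most two. Thus $Ax=b$ is solved exactly in two rounds of communication between neighboring sites. Under $N(0,A^{-1})$, regions at distance greater than two are independent.

### 3.2. Lattice samplers.

A sampler has *radius* $r$, for an integer $r\ge1$, if the reach of each seed lies within distance $r$ of some site. This covers every algorithm in which the sites draw independent random numbers and then communicate with their neighbors for $r$ rounds.

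**Theorem 3.1.** *There is an absolute constant $C_1\ge16$ with the following property. Let $\Lambda\ge1$, $\mu=C_1\sqrt\Lambda$ and $\mu\le R\le m$, and define $A$ by (2.2) and (3.1). Then every sampler with distortion at most $\Lambda$ has radius*

$$r\ \ge\ R/\mu^2\ \ge\ c\,\Lambda^{-3/4}\kappa(A)^{1/4}.$$

By (2.4), $\kappa(A)$ is of order $R^4/\mu^2$, which gives the second inequality. For $R=m$ the required radius is a fixed fraction of the width of the lattice.

*Proof.* Put $\varepsilon=\mu/R$. We may assume $r\varepsilon\le1$, since otherwise there is nothing to prove. Then $r\le m/16$.

By Lemma 2.1 there are vectors $g_j$, each supported within distance $r$ of a site $v_j$, with $S\preceq\sum_jg_jg_j^T\preceq\Lambda S$. Define $\mathbb C^4$-valued trigonometric polynomials, of degree at most $r$ in each variable, by

$$\hat g_j(\theta)=\frac1m\sum_{\|h\|_\infty\le r}g_j(v_j+h)\,e^{-ih\cdot(\theta^0+\theta)}.$$

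Let $\hat S(\theta)$ be obtained from (2.1) by replacing $W$ with $w(\theta)$ and transposes with adjoints. Testing against plane waves gives

$$\hat S(\theta)\preceq\sum_j\hat g_j(\theta)\hat g_j(\theta)^*\preceq\Lambda\hat S(\theta),\qquad\theta\in\Theta .$$

Since $\hat S(0)_{11}=\gamma\ge\mu$, there is a unit vector $(\zeta_j)$ such that $f=\mu^{-1/2}\sum_j\zeta_j\hat g_j$ has $|f_1(0)|\ge1$. By the Cauchy–Schwarz inequality, $ff^*\preceq\Lambda\hat S/\mu$ on $\Theta$.

The symbol of $L$ is $\mu L_0(w(\theta)/\varepsilon)$, where

$$L_0(u)=\frac12\begin{pmatrix}-\sqrt3\,u&2&\bar u&0\\0&u&-2&-\sqrt3\,\bar u\end{pmatrix}.$$

Write $|\theta|$ for the distance from $\theta$ to $2\pi\mathbb Z^2$, so that $|w(\theta)|\le|\theta|$. The identities for $\|S\|$ and $LSL^T$ in (2.4) hold at each frequency. For $\theta\in\Theta$ they give

$$\|f(\theta)\|\le\sqrt{2\Lambda}\,\Big(1+\frac{|\theta|}\varepsilon\Big),\qquad \|L_0(w(\theta)/\varepsilon)f(\theta)\|\le\frac{\sqrt\Lambda}{\mu}\Big(1+\frac{|\theta|}\varepsilon\Big). \tag{3.2}$$

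We next show that $f$ is nearly affine on the disc $|\theta|\le\varepsilon$. Fix a smooth function $\phi$ that equals one on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. Put $V(\theta)=\sum_{h\in\mathbb Z^2}\phi(h/r)e^{ih\cdot\theta}$. Since $m>3r$, for every $\theta$ we have

$$f(\theta)=m^{-2}\sum_{t\in\Theta}V(\theta-t)f(t).$$

Poisson summation gives $\|\nabla^2V(\theta)\|\le Cr^4(1+r|\theta|)^{-4}$. If $|\theta|\le\varepsilon$, then (3.2) and $r\varepsilon\le1$ give $\|f(t)\|\le C\sqrt\Lambda\,(1+r|\theta-t|)/(r\varepsilon)$. Therefore

$$\|\nabla^2f(\theta)\|\le\frac{C\sqrt\Lambda\,r^3}{\varepsilon m^2}\sum_{t\in\Theta}(1+r|\theta-t|)^{-3}\le\frac{C\sqrt\Lambda\,r}{\varepsilon}.$$

Identify $u\in\mathbb R^2$ with $u_1+iu_2$. For $|u|\le1$, Taylor's theorem gives

$$f(\varepsilon u)=\ell(u)+O(\sqrt\Lambda\,r\varepsilon),\qquad \ell_j(u)=f_j(0)+b_ju+b_j'\bar u,$$

and also $w(\varepsilon u)/\varepsilon=u+O(\varepsilon^2)$. By (3.2),

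$$\|L_0(u)\ell(u)\|\le C\sqrt\Lambda\,(1/\mu+r\varepsilon) \tag{3.3}$$

whenever $|u|\le1$ and $\varepsilon u\in\Theta$.

These points $u$ have spacing $2\pi/(m\varepsilon)\le2\pi/16$. They therefore include $\{-h,0,h\}^2$ for some $h\in[1/4,2/3]$. The entries of $L_0\ell$ are quadratic polynomials in $u$ and $\bar u$, so by interpolation their coefficients also satisfy (3.3), with a larger $C$.

In the second entry of $2L_0\ell$, the coefficient of $u^2$ is $b_2$. In the first entry, the coefficient of $u$ is $2b_2-\sqrt3f_1(0)$. Hence

$$1\le|f_1(0)|\le C_0\sqrt\Lambda\,(1/\mu+r\varepsilon),$$

where $C_0$ is absolute and does not depend on $C_1$. Taking $C_1=\max\{16,2C_0\}$ gives $\mu r\varepsilon\ge1$, which is $r\ge R/\mu^2$. $\square$

### 3.3. A Chebyshev sampler of optimal radius.

The exponent $1/4$ cannot be increased. It is the exponent found by Druskin and Knizhnerman [11] for approximating a square root from powers of $A$ and $A^{-1}$. We give a short direct argument, using a sum of two squares as in [10].

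**Proposition 3.2.** *Suppose that an SPD matrix $A$, with condition number $\kappa>1$, and its inverse both have range $\rho$ on a graph. Put $\sigma=(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$. For every $k\ge0$ there is a linear Gaussian sampler of radius $(k+1)\rho$ with*

$$\|A^{1/2}\operatorname{Cov}(y)A^{1/2}-I\|\le2\sigma^{2k+1}.$$

*Proof.* Scale $A$ to have spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $T=A+A^{-1}$ has spectrum in $[2,2\sqrt\kappa]$. Let $Q$ be the Chebyshev polynomial of degree $2k+1$ for this interval, scaled so that $Q(0)=1$. On the interval, $|Q|\le2\sigma^{2k+1}$ [2, §5.3].

Because the degree is odd, $Q(t)<1$ for $t>0$ and $Q(t)>1$ for $t<0$. So the polynomial $(1-Q(t))/t$ is nonnegative on $\mathbb R$, and equals $f_1^2+f_2^2$ for real polynomials of degree at most $k$. With independent standard normal vectors $z_1,\dots,z_4$, put

$$y=f_1(T)z_1+f_2(T)z_2+A^{-1}\big(f_1(T)z_3+f_2(T)z_4\big).$$

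Then $\operatorname{Cov}(y)=(I+A^{-2})T^{-1}(I-Q(T))=A^{-1}(I-Q(T))$. $\square$

**Remark 1.** On a path, a matrix $A^{-1}$ of range $\rho$ has a Cholesky factor of range $\rho$. This is an exact sampler of radius $\rho$, whatever the condition number. So Theorem 3.1 has no analogue on a path.

## 4. Methods with arbitrary sparsity patterns.

Theorem 3.1 does not exclude a sparse sampler with long-range connections, such as those used in multigrid. We now choose $W$ so that no pattern of connections helps. We need $W$ to have a large kernel, while sparse solutions of $Wf+W^Tg=0$ are only the obvious ones, with $f=W^Th$.

### 4.1. The sparse solver.

Let $\Gamma=SL_2(\mathbb F_q)$, with $q$ prime. By Selberg's theorem, the Cayley graphs of these groups with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ have a spectral gap independent of $q$ [20, Ch. 4]. Add four copies of the identity to the generators and list all words of length $j$. The resulting averaging operator has norm at most $\lambda_0^j$ on functions of mean zero, where $\lambda_0<1$ is absolute.

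Given $\lambda>0$, take $j$ with $\lambda_0^j\le\lambda$. We obtain a list $s_1,\dots,s_\Delta$, with $\Delta=8^j$ independent of $q$, such that

$$\#\{(g,a):g\in T,\ s_ag\in T'\}\le\Delta\Big(\frac{|T||T'|}{|\Gamma|}+\lambda\sqrt{|T||T'|}\Big)\le\lambda\Delta(|T|+|T'|) \tag{4.1}$$

for all subsets $T,T'$ of size at most $\lambda|\Gamma|$. The same holds for right multiplication.

We use two such lists, the second expanding much more strongly than the first.

- The list $t_1,\dots,t_D$ acts on the right. It has parameter $10^{-4}$, and $D\ge512$.
- The list $s_1,\dots,s_\Delta$ acts on the left. It has parameter $\lambda=1/(100D^2)$.

From now on $D$, $\Delta$ and $\lambda$ are absolute constants.

Put $\Omega=\Gamma\times\{1,\dots,\Delta\}\times\{1,\dots,D\}$. For $i,j\in\{0,1\}$, a *column of type $i$* and a *row of type $j$* are sets of the form

$$\{(s_a^{-i}g,\,a,\,b):1\le a\le\Delta\}\qquad\text{and}\qquad\{(g\,t_b^{-j},\,a,\,b):1\le b\le D\}.$$

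Let $\mathcal C\subset\mathbb R^\Delta$ consist of the values at $1,\dots,\Delta$ of the polynomials of degree less than $\Delta/8$. Define $\mathcal D\subset\mathbb R^D$ in the same way. Let $P_i$ be the orthogonal projection of $\mathbb R^\Omega$ onto the functions whose restriction to every column of type $i$ lies in $\mathcal C$. Let $Q_j$ be the corresponding projection for rows of type $j$ and $\mathcal D$.

For each pair $(i,j)$, the set $\Omega$ is partitioned into the $\Delta\times D$ *arrays*

$$\{(s_a^{-i}g\,t_b^{-j},\,a,\,b)\}_{a,b},\qquad g\in\Gamma. \tag{4.2}$$

Their columns have type $i$ and their rows have type $j$. On each array, $P_i$ and $Q_j$ act on different indices, so they commute. Define

$$W_1=P_0-P_1,\qquad W_2=Q_0-Q_1,\qquad W=W_1+\mathrm i\,W_2 . \tag{4.3}$$

Identify $\mathbb C^\Omega$ with $\mathbb R^p$, where $p=2|\Omega|$. Then $W$ is a real normal matrix, and $W^T$ corresponds to $W_1-\mathrm iW_2$.

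For the rest of this section, $A$ is the matrix (2.2) for this $W$, with

$$\mu\ge2^{10},\qquad R=\mu^2,\qquad n=8p=16\Delta D|\Gamma| .$$

**Lemma 4.1.** *The matrices $A$ and $A^{-1}$ have at most $C$ nonzeros in each row, and $\kappa(A)\le9\mu^6$. The subspace $\mathcal U=\{(u,0,0,0):Wu=0\}$ has dimension at least $n/16$.*

*Proof.* Each row and column of $W$ has at most $2\Delta+2D$ nonzeros. A difference of orthogonal projections has norm at most one, so $\|W\|^2\le2$. Then (2.4) gives $\sqrt{\kappa(A)}\le3\mu^3$. Each of the four projections has rank $|\Omega|/8$, so their common kernel has dimension at least $|\Omega|/2$. Hence $\ker W$ has real dimension at least $p/2$. $\square$

### 4.2. Sparse vectors.

The following lemma is proved in the Appendix.

**Lemma 4.2.** *There are absolute constants $\delta>0$ and $C$ such that the following holds. If $f,g\in\mathbb R^p$ each have at most $k$ nonzeros, where $1\le k\le\delta n$, then some $h\in\mathbb R^p$ with at most $Ck$ nonzeros satisfies*

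$$\|f-W^Th\|\le(2k)^C\,\|Wf+W^Tg\| .$$

Applying it twice shows that, after whitening, every sparse vector is almost orthogonal to $\mathcal U$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$.

**Theorem 4.3.** *There is an absolute constant $c_1\in(0,1)$ such that every $g\in\mathbb R^{4p}$ with at most*

$$k_*=c_1\min\{n,\mu^{c_1}\}$$

*nonzeros satisfies $\|\Pi S^{-1/2}g\|\le\mu^{-3/4}\|S^{-1/2}g\|$.*

*Proof.* Let $g=(g_1,g_2,g_3,g_4)$ have $k$ nonzeros, with $1\le k\le k_*$. Put $\varepsilon=\mu/R=1/\mu$. The two blocks of $2Lg/R=2\varepsilon^2Lg$ are

$$r_1=-\sqrt3\,Wg_1+2\varepsilon g_2+W^Tg_3,\qquad r_2=Wg_2-2\varepsilon g_3-\sqrt3\,W^Tg_4 .$$

Apply Lemma 4.2 to the pair $(g_2,-\sqrt3g_4)$. This gives $h$, with at most $Ck$ nonzeros, such that

$$\|g_2-W^Th\|\le(2k)^C\big(\|r_2\|+2\varepsilon\|g\|\big).$$

The equation for $r_1$ can now be written as

$$W(-\sqrt3\,g_1)+W^T(g_3+2\varepsilon h)=r_1-2\varepsilon\,(g_2-W^Th).$$

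Both vectors on the left have at most $Ck$ nonzeros, so Lemma 4.2 applies again if $c_1$ is small. It bounds the distance from $g_1$ to the range of $W^T$. That distance is $\|\Pi g\|$. After increasing $C$,

$$\|\Pi g\|\le(2k)^C\varepsilon^2\big(\|Lg\|+\|g\|\big).$$

By (2.4), both $\|S\|$ and $\|LSL^T\|$ are at most $3\mu^3$. So $\|g\|$ and $\|Lg\|$ are at most $\sqrt3\,\mu^{3/2}\|S^{-1/2}g\|$. By Lemma 2.2, $\Pi S^{-1/2}=\gamma^{-1/2}\Pi$. Therefore

$$\|\Pi S^{-1/2}g\|\le(2k)^C\mu^{-1}\|S^{-1/2}g\| .$$

For small $c_1$ we have $(2k)^C\le\mu^{1/4}$. $\square$

### 4.3. Sparse samplers.

We can now prove the main result.

**Theorem 4.4.** *Let $A$ be the matrix of section 4.1, for any prime $q$ and any $\mu\ge2^{10}$. Let $k_*$ be as in Theorem 4.3.*

1. *Let $F$ be a real matrix with $n$ rows and any number of columns. If $FF^T$ has distortion at most $\mu$ relative to $A$ or to $A^{-1}$, then at least $n/32$ columns of $F$ each have more than $k_*$ nonzeros.*
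2. *Every sampler with distortion at most $\mu$ has a seed that reaches more than $k_*$ coordinates.*
3. *Suppose that the seeds of a sampler $y$ are random bits, and that $y$ can be coupled with $x\sim N(0,A^{-1})$ so that $E[(y-x)^TA(y-x)]\le n/100$. Then at least $n/32$ seeds each reach more than $k_*$ coordinates.*

*Proof.* For part 1, restrict the columns of $F$ to the $n/2$ coordinates of the block $S$. Call the results $g_j$, and put $\xi_j=S^{-1/2}g_j$. Then $I\preceq\sum_j\xi_j\xi_j^T\preceq\mu I$.

Let $X$ be the sum of $\Pi\xi_j\xi_j^T\Pi$ over the columns of $F$ with at most $k_*$ nonzeros. Let $Y$ be the sum over the other columns. By Theorem 4.3,

$$\operatorname{tr}X\le\mu^{-3/2}\sum_j\|\xi_j\|^2\le\frac{n}{2\sqrt\mu}\le\frac n{64}.$$

So $X$ has at most $n/64$ eigenvalues that are at least one. On $\mathcal U$ we have $Y\succeq I-X$. Hence the rank of $Y$ is at least $n/16-n/64\ge n/32$. Each column contributes at most one to this rank.

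Part 2 follows from part 1 and Lemma 2.1.

For part 3, let $b$ be the number of seeds that reach more than $k_*$ coordinates, and list these seeds first. Let a prime denote restriction to the first $n/2$ coordinates. Since $S^{-1}$ is a Schur complement of $A$, we have $\|S^{-1/2}v'\|^2\le v^TAv$ for every $v$. Put

$$\chi=\Pi S^{-1/2}x',\qquad\psi=\Pi S^{-1/2}y',\qquad\bar\psi=E[\psi\mid\omega_1,\dots,\omega_b].$$

Then $E\|\chi-\psi\|^2\le n/100$ and $E\|S^{-1/2}y'\|^2\le2n$. For $j>b$, the martingale difference $d_j$ of Lemma 2.1 has at most $k_*$ nonzeros. By Theorem 4.3,

$$E\|\psi-\bar\psi\|^2=\sum_{j>b}E\|\Pi S^{-1/2}d_j'\|^2\le\mu^{-3/2}\sum_jE\|S^{-1/2}d_j'\|^2\le2n\mu^{-3/2}.$$

It follows that $E\|\chi-\bar\psi\|^2\le n/32\le d/2$, where $d=\dim\mathcal U$.

The vector $\chi$ is standard normal on $\mathcal U$, and $\bar\psi$ takes at most $2^b$ values. The Gaussian rate-distortion bound [7, Ch. 10] states that in this situation $E\|\chi-\bar\psi\|^2\ge d\,2^{-2b/d}$. Hence $b\ge d/2\ge n/32$. $\square$

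**Corollary 4.5.** *For infinitely many $n$ there is an $n\times n$ SPD matrix $A$, with $\kappa(A)\le n^C$, such that $A$ and $A^{-1}$ have at most $C$ nonzeros per row and the following hold.*

1. *If $FF^T$ has distortion at most $n$ relative to $A$ or to $A^{-1}$, then $F$ has at least $cn^2$ nonzeros. If such an $F$ is a product of $l$ matrices, each with at most $s$ nonzeros per row, then $s^l\ge cn$.*
2. *Every sampler with distortion at most $n$ has a seed that reaches at least $cn$ coordinates.*
3. *Any circuit on independent random bits, with arbitrary gates of fan-in two, whose output has the accuracy of Theorem 4.4(3) has depth at least $\log_2(cn)$.*

*Proof.* Take $\mu=n^{1/c_1}$, so that $\mu\ge n$ and $k_*=c_1n$, and apply Theorem 4.4. A product as in part 1 has at most $ns^l$ nonzeros. In part 3 there are at least $cn^2$ pairs consisting of a seed and a coordinate that it reaches. So some output is connected to at least $cn$ inputs. $\square$

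By comparison, $Ax=b$ is solved exactly by a circuit of constant depth and linear size.

## 5. Discussion.

The correspondence of [13, 14] is an identity between the error polynomials of (1.1) and (1.2). Our results show that it does not extend to the locality or the parallel depth of an iteration. With $M=A$, both iterations converge in one step on our examples. For the solver that step is one sparse product. For the sampler, no method of drawing the noise, and no other algorithm, is comparably local.

Corollary 4.5 also bears on preconditioning. Its matrix has a sparse approximate inverse that is exact. Yet every incomplete Cholesky factor and every factored approximate inverse with fewer than $cn^2$ nonzeros leaves a preconditioned condition number greater than $n$. This holds for all orderings, patterns and numerical values.

The examples are designed for the purpose, and the number of nonzeros per row in section 4 is a very large constant. Our bounds do not count arithmetic operations. A dense factor may have a fast implicit form, and the lattice example can be sampled by the fast Fourier transform. We do not know whether some family of matrices can be solved in nearly linear time but not sampled in nearly linear time.

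## 6. Appendix.

We prove Lemma 4.2. Its main ingredient, Lemma 6.2, is a real counterpart of the expansion results over finite fields in [9, 22]. Expanders of very unequal strength are also used in [17]. Here they allow us to use only the erasure-correcting property of the local codes. Halving the support at each step keeps the growth of errors polynomial.

In this section $O(\eta)$ means bounded in the maximum norm by $C\eta$. Write $P_i^+=P_i$ and $P_i^-=I-P_i$, and likewise for $Q_j$. These projections are defined by the codes $\mathcal C^+=\mathcal C$ and $\mathcal C^-=\mathcal C^\perp$, and likewise $\mathcal D^\pm$. Fix signs $\alpha$ and $\beta$.

**Lemma 6.1.**

1. *If a word of $\mathcal C^\alpha$ or $\mathcal D^\beta$ is $O(\eta)$ in at least seven eighths of its positions, then it is $O(\eta)$.*
2. *Let $Y$ and $X$ be $\Delta\times D$ arrays, with the columns of $Y$ in $\mathcal C^\alpha$ and the rows of $X$ in $\mathcal D^\beta$. Select at least seven eighths of the rows and at least seven eighths of the columns. If $X+Y=O(\eta)$ on the selected subarray, then there is an array $z$, with columns in $\mathcal C^\alpha$ and rows in $\mathcal D^\beta$, such that $Y-z=O(\eta)$ on the whole of each selected column.*

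*Proof.* A nonzero word of $\mathcal C$ has fewer than $\Delta/8$ zeros. A nonzero word of $\mathcal C^\perp$ has more than $\Delta/8$ nonzeros, because Vandermonde matrices are invertible. So on either code, restriction to any seven eighths of the positions is injective. The same holds for $\mathcal D^\pm$. There are only finitely many such restrictions, which proves part 1.

For part 2, fix a linear map $\mathcal R:\mathbb R^D\to\mathcal D^\beta$ that reads only the selected positions and is the identity on $\mathcal D^\beta$. Let $z$ be the result of applying $\mathcal R$ to each row of $Y$. The columns of $z$ are combinations of those of $Y$, so they lie in $\mathcal C^\alpha$. In a selected row, $z+X=\mathcal R(Y+X)=O(\eta)$. Hence $Y-z=O(\eta)$ on the selected subarray. Apply part 1 to each selected column. $\square$

**Lemma 6.2.** *There is an absolute constant $\delta'>0$ such that the following holds. For $i,j\in\{0,1\}$, let $y_i\in\operatorname{ran}P_i^\alpha$ and $x_j\in\operatorname{ran}Q_j^\beta$ each have at most $K$ nonzeros, where $1\le K\le\delta'|\Gamma|$. Put $\eta=\|y_0+y_1+x_0+x_1\|_\infty$. Then there are $z_{ij}\in\operatorname{ran}(P_i^\alpha Q_j^\beta)$, each with at most $CK$ nonzeros, such that*

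$$\|y_i-z_{i0}-z_{i1}\|_\infty\le(2K)^C\eta,\qquad\|x_j+z_{0j}+z_{1j}\|_\infty\le(2K)^C\eta .$$

*Proof.* Let $\mathcal G$ be the $D$-regular bipartite multigraph on $\Gamma\times\{0,1\}$ in which the edge $(g,b)$ joins $(g,0)$ to $(gt_b,1)$. The group acts on $\mathcal G$ by left multiplication, preserving the labels $b$. By the right-hand version of (4.1),

$$\text{a set }T\text{ of at most }10^{-4}|\Gamma|\text{ vertices spans at most }10^{-4}D|T|\text{ edges.} \tag{6.1}$$

Every set to which we apply (4.1) or (6.1) has at most $68K$ elements. So both apply when $\delta'$ is small.

A point of $\Omega$ is a pair $(e,a)$, where $e$ is an edge of $\mathcal G$. We call $a$ its *slice*. The rows in slice $a$ correspond to the vertices $v$ of $\mathcal G$, and we write $x^a(v)\in\mathcal D^\beta$ for the word that $x_0$ or $x_1$ places on such a row. The columns of type $i$ correspond to the edges $e$, and carry words $y_i(e)\in\mathcal C^\alpha$. For every edge $e=vv'$ and every slice $a$, the hypothesis reads

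$$\big|\,y_0(e)_a+y_1(s_ae)_a+x^a(v)_e+x^a(v')_e\,\big|\le\eta . \tag{6.2}$$

The arrays (4.2) are indexed by pairs $(i,v)$. The array $(i,v)$ has the columns of type $i$ at the edges of $v$, and its row in slice $a$ is at the vertex $s_a^{-i}v$.

Let $F_i$ be the set of edges with $y_i(e)\ne0$, and $X_a$ the set of vertices with $x^a(v)\ne0$. Say that the quadruple $(y_0,y_1,x_0,x_1)$ has *size at most $K$* if each of these sets has at most $K$ elements.

*Claim.* If the size is at most $K$, then there are $z_{ij}\in\operatorname{ran}(P_i^\alpha Q_j^\beta)$, with at most $CK$ nonzeros, such that the quadruple

$$y_i-z_{i0}-z_{i1},\qquad x_j+z_{0j}+z_{1j} \tag{6.3}$$

differs by $O(\eta)$ from a quadruple, in the same four ranges, of size at most $K/2$.

The quadruple (6.3) has the same sum as the original one, so the new quadruple has sum $O(\eta)$. After at most $1+\log_2K$ applications of the claim, the size is less than one and the quadruple is zero. The errors add up to at most $(2K)^C\eta$. The numbers of nonzeros in the corrections form a geometric series. So the claim implies the lemma. We prove it in four steps.

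*Step 1: two small sets of vertices.* For $i=0,1$, start with $T_i$ empty. While some vertex outside $T_i$ has more than $D/32$ edges that lie in $F_i$ or lead to $T_i$, add that vertex to $T_i$.

In this process each edge of $F_i$ is counted at most twice, and each other edge inside $T_i$ at most once. As long as $|T_i|\le2K$, (6.1) gives

$$\tfrac{D}{32}|T_i|\le2K+10^{-4}D|T_i| .$$

So the process stops with $|T_i|\le65K/D$.

Call $v\in T_i$ *crowded* if more than $D/8$ of its edges lead to $T_i$. By (6.1), at most $0.0065K$ edges lie inside $T_i$. At most 16 times that many edges meet crowded vertices. Together these are at most $K/4$ edges.

*Step 2: the rows.* Fix a slice $a$, and put $T^a=T_0\cup s_a^{-1}T_1$. Let $E_0=X_a\setminus T^a$. Let $E_{l+1}$ consist of the vertices of $E_l$ with more than $D/16$ edges leading to $E_l$. By (6.1), $|E_{l+1}|\le|E_l|/2$.

We show by induction that $x^a(v)=O(\eta)$ for $v\notin T^a\cup E_l$, with a constant depending on $l$. For $l=0$ these words are zero. Now let $v\in E_l\setminus E_{l+1}$. Since $v\notin T_0$ and $s_av\notin T_1$, at most

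$$D/32+D/32+D/16=D/8$$

of its edges lie in $F_0\cup s_a^{-1}F_1$ or lead to $T^a\cup E_l$. On every other edge, (6.2) and the inductive hypothesis give $x^a(v)_e=O(\eta)$. Lemma 6.1(1) completes the induction.

Fix an absolute constant $l$ with $2^{-l}\le\lambda$, and write $E^a=E_l$. Then

$$|E^a|\le\lambda K,\qquad x^a(v)=O(\eta)\quad\text{for }v\notin T^a\cup E^a . \tag{6.4}$$

*Step 3: the two types of column rarely meet.* Let $V_i$ consist of the endpoints of the edges in $F_i$, together with all vertices within distance one of $T_i$. Then $|V_i|\le68K$.

For $v\in V_i$, call the slice $a$ *blocked at $(i,v)$* if $s_a^{-i}v$ lies in $V_0\cap s_a^{-1}V_1$ or within distance one of $E^a$. Apply (4.1) on each side of $\mathcal G$. For each $i$, the number of blocked pairs $(v,a)$ is at most

$$\lambda\Delta(|V_0|+|V_1|)+\Delta(D+1)\lambda K\le2D\lambda\Delta K .$$

Call $v$ *bad* for $i$ if more than $\Delta/8$ slices are blocked at $(i,v)$. There are at most $16D\lambda K$ such vertices. They meet at most $16D^2\lambda K\le K/4$ edges.

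*Step 4: the columns.* We treat $i=0$. The case $i=1$ is the same after translating each slice $a$ by $s_a$.

Let $v\in V_0$, let $e=vv'$ be an edge with $v'\notin T_0$, and let $a$ be a slice that is not blocked at $(0,v)$. Then $s_av\notin V_1$. So $y_1(s_ae)=0$, and neither $v$ nor $v'$ lies in $s_a^{-1}T_1$. Neither lies in $E^a$. By (6.2) and (6.4),

$$y_0(e)_a+x^a(v)_e=O(\eta). \tag{6.5}$$

Suppose first that $v\notin T_0$ and that $v$ is not bad. Then $x^a(v)=O(\eta)$ in every unblocked slice, by (6.4). So (6.5) and Lemma 6.1(1) give $y_0(e)=O(\eta)$.

Suppose next that $v\in T_0$ is neither bad nor crowded. Apply Lemma 6.1(2) to the array $(0,v)$, selecting the unblocked slices and the edges that leave $T_0$. Its hypothesis is (6.5). We obtain an array $z$ that agrees with $y_0$, up to $O(\eta)$, on every edge from $v$ that leaves $T_0$.

Let $z_{0j}$ be the sum of these arrays over such vertices $v$ on side $j$ of $\mathcal G$. It lies in $\operatorname{ran}(P_0^\alpha Q_j^\beta)$ and has at most $\Delta D|T_0|\le CK$ nonzeros. An edge with no endpoint in $T_0$ receives no correction. An edge with exactly one endpoint in $T_0$ is corrected from that endpoint only.

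Hence $y_0-z_{00}-z_{01}$ is $O(\eta)$ on every edge, except possibly those inside $T_0$ and those that meet a crowded or a bad vertex. By Steps 1 and 3 there are at most $K/2$ exceptions.

In slice $a$, the corrections for $i=0$ and $i=1$ change only the rows at vertices of $T^a$. By (6.4), the corrected rows are $O(\eta)$ outside a set of size at most $130K/D+\lambda K\le K/2$. Setting all the nonexceptional columns and rows to zero proves the claim. $\square$

*Proof of Lemma 4.2.* First let $u,v\in\mathbb R^\Omega$ have at most $2k$ nonzeros each, and put $r=W_1u+W_2v$. We write $\approx$ for equality up to an error of norm at most $(2k)^C\|r\|$. Every vector below has at most $Ck$ nonzeros, so the maximum and Euclidean norms may be interchanged. We shall find $z$ with

$$u\approx W_2z,\qquad v\approx-W_1z . \tag{6.6}$$

Note that $P_0^\alpha-P_1^\alpha=\alpha W_1$ and $Q_0^\beta-Q_1^\beta=\beta W_2$. For each pair of signs, put

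$$y_0=\alpha P_0^\alpha Q_1^{-\beta}u,\qquad y_1=-\alpha P_1^\alpha Q_1^{-\beta}u,\qquad x_0=\beta Q_0^\beta v,\qquad x_1=-\beta Q_1^\beta Q_0^\beta v .$$

Then $y_0+y_1=Q_1^{-\beta}W_1u$ and $x_0+x_1=Q_1^{-\beta}W_2v$, so the four vectors sum to $Q_1^{-\beta}r$. For small $\delta$, Lemma 6.2 gives $z_{ij}=z_{ij}^{\alpha\beta}$ with

$$y_0\approx z_{00}+z_{01},\qquad x_0\approx-z_{00}-z_{10}.$$

Apply $Q_1^{-\beta}$ to the first relation. It fixes $y_0$, annihilates $z_{01}$, and maps $z_{00}$ to $\beta W_2z_{00}$. Apply $P_1^{-\alpha}$ to the second relation. It annihilates $z_{10}$ and maps $z_{00}$ to $\alpha W_1z_{00}$. Thus

$$P_0^\alpha Q_1^{-\beta}u\approx\alpha\beta\,W_2z_{00}^{\alpha\beta},\qquad P_1^{-\alpha}Q_0^\beta v\approx-\alpha\beta\,W_1z_{00}^{\alpha\beta}.$$

Summing over the four pairs of signs gives (6.6), with $z=\sum_{\alpha,\beta}\alpha\beta\,z_{00}^{\alpha\beta}$. By taking real and imaginary parts, (6.6) also holds for complex $u$ and $v$.

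Finally, regard $f$ and $g$ as elements of $\mathbb C^\Omega$, and take $u=f+g$ and $v=\mathrm i(f-g)$. Then $r=Wf+W^Tg$, and

$$2f=u-\mathrm iv\approx(W_2+\mathrm iW_1)z=W^T(\mathrm iz).$$

So $h=\mathrm iz/2$ has the required properties. $\square$

## REFERENCES

[1] J. Aaronson, D. Gilat, M. Keane, and V. de Valk, *An algebraic construction of a class of one-dependent processes*, Ann. Probab., 17 (1989).

[2] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, 1996.

[3] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng, *Scalable parallel factorizations of SDD matrices and efficient sampling for Gaussian graphical models*, arXiv:1410.5392, 2014.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[5] M.-D. Choi, *Positive semidefinite biquadratic forms*, Linear Algebra Appl., 12 (1975).

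[6] E. Chow and Y. Saad, *Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions*, SIAM J. Sci. Comput., 36 (2014).

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[8] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes, *Locally testable codes with constant rate, distance, and locality*, in Proc. STOC, 2022.

[9] I. Dinur, M.-H. Hsieh, T.-C. Lin, and T. Vidick, *Good quantum LDPC codes with linear time decoders*, in Proc. STOC, 2023.

[10] E. Dogariu, *Sharp lower bounds for parallel log-concave sampling*, arXiv:2611.15849, 2026.

[11] V. Druskin and L. Knizhnerman, *Extended Krylov subspaces: approximation of the matrix square root and related functions*, SIAM J. Matrix Anal. Appl., 19 (1998).

[12] W. Feng, Y. Sun, and Y. Yin, *What can be sampled locally?*, arXiv:1702.00142, 2017.

[13] C. Fox and A. Parker, *Convergence in variance of first-order and second-order Chebyshev accelerated Gibbs samplers*, preprint; a version appeared in SIAM J. Sci. Comput., 36 (2014).

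[14] C. Fox and A. Parker, *Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials*, Bernoulli, 23 (2017).

[15] A. Kela, K. von Prillwitz, J. Åberg, R. Chaves, and D. Gross, *Semidefinite tests for latent causal structures*, IEEE Trans. Inform. Theory, 66 (2020).

[16] R. Kyng and S. Sachdeva, *Approximate Gaussian elimination for Laplacians: fast, sparse, and simple*, in Proc. FOCS, 2016.

[17] T.-C. Lin and M.-H. Hsieh, *$c^3$-locally testable codes from lossless expanders*, in Proc. IEEE ISIT, 2022.

[18] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979).

[19] S. Lovett and E. Viola, *Bounded-depth circuits cannot sample good codes*, Comput. Complexity, 21 (2012).

[20] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*, Birkhäuser, 1994.

[21] J. M. Luttinger, *Quantum theory of cyclotron resonance in semiconductors: general theory*, Phys. Rev., 102 (1956).

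[22] P. Panteleev and G. Kalachev, *Asymptotically good quantum and locally testable classical LDPC codes*, in Proc. STOC, 2022.

[23] D. P. Simpson, I. W. Turner, C. M. Strickland, and A. N. Pettitt, *Scalable iterative methods for sampling from massive Gaussian random vectors*, arXiv:1312.1476, 2013.

[24] H. Zhou and T. Suzuki, *On complexity of Gaussian sampling*, arXiv:2610.20492, 2026.
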